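# A Quasi-Polynomial Convergence Time for the Triangular CCA System at Fixed Rank and Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Canonical variates can be computed by polynomial dynamical systems that never invert a covariance matrix. This paper bounds the time needed by the triangular system associated with a quartic cost function, started at random and run without noise. For one pair of variates, this is the gradient system of the cost function. Suppose that the \(r\) leading canonical correlations are positive and simple, and that distinct correlations, including zero, differ by at least \(\gamma\). For fixed \(r\) and bounded condition number, the solution in dimension \(d\) converges exponentially to the principal variates after time \(\exp(O(\log^3(d/\gamma)))\), with high probability. No whitening or commutativity is assumed, and the number of saddle levels may be of order \(d\).

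**Keywords:** canonical correlation analysis, quartic cost function, triangular systems, saddle points, random initialization

## 1 Introduction

Canonical correlation analysis (CCA) finds the linear combinations of two sets of variables that are most strongly correlated. Its closed-form solution uses inverse square roots of covariance matrices, which are expensive in high dimension. Dynamical systems that only multiply by these matrices avoid that cost.

The source paper [1] derives three such systems from a quartic cost function: a gradient system, a triangular system and a weighted system. See also [2]; the triangular device goes back to Sanger [3]. Theorems 1–3 of [1] describe the limit of a solution, taking for granted that it exists and has full rank. The proof for the triangular system also assumes diagonal dominance. These arguments do not exclude non-principal limits, and they give no convergence time.

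Later work shows that related quartic costs have no spurious local optima [4, 5], and that strict saddles are almost surely avoided [6]. Global convergence of a triangular method for the ordinary eigenvalue problem is proved in [7]. The global rates known to us use an additional ingredient:

- injected noise [5, 8];
- inner least squares solvers or a second time scale [9, 10];
- commuting matrices [11] or a restricted isometry [12];
- factors whose width is at least the smaller dimension [13].

Without such help, gradient descent can take exponential time, because the time already spent can be multiplied at every saddle [14].

We prove a quasi-polynomial bound for the unmodified triangular system, when the number \(r\) of variates and the condition number are fixed and the gaps between distinct correlations are inverse polynomial. This strengthens Theorem 2 of [1] for every \(r\). It strengthens Theorems 1 and 3 for \(r=1\), where the three systems coincide up to scaling. We know of no earlier subexponential bound for these systems with noncommuting covariances. The result concerns these dynamics and does not give a faster CCA algorithm than [9].

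The proof groups the saddles into polylogarithmically many windows of the cost and shows that time is multiplied only once per window. Within a window, the trajectories that fail to leave are determined, along the unstable directions, by fewer scalar samples than there are such directions. They therefore occupy very little volume. Comparing two trapped trajectories is an idea of [8]. The samples play the role of determining nodes [15], and their count resembles estimates for the number of bound states [16].

Throughout, \(|\cdot|\) is the Euclidean norm, \(\|\cdot\|\) is the operator norm, and a prime denotes a time derivative. The letter \(c\) is an absolute constant that may change from line to line. With \(\kappa\ge2\) as below, \(a\lesssim b\) and \(a=O(b)\) mean \(|a|\le\kappa^c b\). A *small constant* is a number \(\kappa^{-c}\) with \(c\) sufficiently large.

## 2 Formulation of the CCA Problem

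Let \(B\in\mathbb R^{m\times m}\) and \(C\in\mathbb R^{n\times n}\) be the two covariance matrices, let \(A\) be the cross-covariance, and put \(d=m+n\). The canonical correlations are the singular values in

\[
K=B^{-1/2}AC^{-1/2}=\sum_i\sigma_i u_iv_i^T,\qquad 1\ge\sigma_1\ge\sigma_2\ge\cdots,
\]

with \(\sigma_i=0\) beyond the rank. We make two assumptions, with \(\kappa\ge2\) and \(0<\gamma\le1/2\).

**(A1)** \(I\preceq B\preceq\kappa I\) and \(I\preceq C\preceq\kappa I\).

**(A2)** \(\sigma_1>\cdots>\sigma_r>\sigma_{r+1}\), and any two distinct members of \(\{0,\sigma_1,\sigma_2,\dots\}\) differ by at least \(\gamma\).

We write \(\Pi=\kappa d/\gamma\).

**Remark 1:** Multiplying \(A,B,C\) by a common positive factor only rescales time and the variables below. Thus (A1) is a normalization. Correlations after the \(r\)-th may have any multiplicity.

## 3 Convergence Time for the Quartic Cost Function

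### 3.1 The Triangular System

For \(x\in\mathbb R^{m\times r}\) and \(y\in\mathbb R^{n\times r}\), system (33) of [1] is

\[
x'=Ay-Bx\,UT(x^TBx),\qquad y'=A^Tx-Cy\,UT(y^TCy), \tag{1}
\]

where \(UT\) keeps the upper triangular part, diagonal included. For \(r=1\), this is the gradient system of \(x^TAy-\frac14(x^TBx)^2-\frac14(y^TCy)^2\).

Let \(z_a=(x_a,y_a)\in\mathbb R^d\) be the \(a\)-th column. Put \(\rho_1=x_a^TBx_a\) and \(\rho_2=y_a^TCy_a\). Then

\[
z_a\cdot z_a'\le\rho_1+\rho_2-\tfrac12(\rho_1+\rho_2)^2,\qquad \rho_1+\rho_2\ge|z_a|^2 .
\]

Hence every column enters the ball \(|z_a|\le2\) and stays there.

**Example:** Let \(m=n=r=1\), \(A=B=C=1\) and \(x(0)=-y(0)\ne0\). Then \(x'=-x-x^3\), and the solution tends to zero. Full rank and nonzero components along the canonical vectors, as assumed in [1], therefore do not guarantee the principal limit.

The following result describes what happens from a random start.

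**Theorem 1.** *Assume (A1) and (A2). Let the columns \(z_a(0)\) be independent and uniform in the ball of radius \(2\). For \(0<\eta\le1/2\), put*

\[
T=(d/\gamma)^{\,\kappa^c\,r\,\log d\,\log(1/\gamma)}\;\log(1/\eta),
\]

*where \(c\) is an absolute constant. With probability at least \(1-\eta\), there are signs such that the solution of (1) satisfies*

\[
|z_a(t)-\bar z_a|\le\exp\!\big(-\gamma(t-T)/4\big),\qquad
\bar z_a=\pm\sqrt{\sigma_a}\,\big(B^{-1/2}u_a,\;C^{-1/2}v_a\big), \tag{2}
\]

*for all \(t\ge T\) and all \(a\le r\).*

**Remark 2:** If the initial law has density at most \(\beta\) relative to this uniform law, replace \(\eta\) by \(\eta/\beta\) in \(T\). For uniform columns in a ball of radius \(\alpha\le2\), one has \(\log\beta=dr\log(2/\alpha)\). Letting \(\eta\to0\) gives the principal limit for almost every initial value in the whole space, since every solution enters the balls and the flow pulls null sets back to null sets.

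The proof occupies the rest of this section. It uses three parameters, chosen in this order so that

\[
\zeta/\gamma,\qquad \varepsilon/\gamma,\qquad \delta/\gamma^2
\]

are small constants.

### 3.2 Reduction to One Column

The first \(a-1\) columns do not depend on column \(a\). Condition on their initial values, and suppose that they satisfy (2) with a time \(T_{a-1}\) in place of \(T\). Set \(T_0=0\).

Write \(X_j=B^{1/2}x_j\), \(Y_j=C^{1/2}y_j\), and \(Z=(X,Y)=(X_a,Y_a)\). Thus \(\rho_1=|X|^2\), \(\rho_2=|Y|^2\) and \(|Z|\le2\sqrt\kappa\). Define

\[
\hat K=\sum_{j\ge a}\sigma_ju_jv_j^T,\qquad
\hat M=\begin{bmatrix}0&\hat K\\ \hat K^T&0\end{bmatrix},\qquad
M=\hat M-\sum_{j<a}\sigma_j\begin{bmatrix}u_j\\-v_j\end{bmatrix}\begin{bmatrix}u_j\\-v_j\end{bmatrix}^T,
\]

\[
f(Z)=\tfrac12Z\cdot MZ-\tfrac14(\rho_1^2+\rho_2^2),\qquad W=\operatorname{diag}(B,C).
\]

Column \(a\) of (1) becomes

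\[
Z'=W\big(\nabla f(Z)+H(t)Z\big), \tag{3}
\]

where

\[
H=-\sum_{j<a}\operatorname{diag}\big(X_jX_j^T-\sigma_ju_ju_j^T,\;Y_jY_j^T-\sigma_jv_jv_j^T\big).
\]

On the invariant region, the divergence of (3) has modulus at most \(\Pi^c\) for all \(t\ge0\).

Let \(\mu_1\ge\cdots\ge\mu_d\) be the eigenvalues of \(M\), with orthonormal eigenvectors \(p_i\). The positive eigenvalues are the nonzero \(\sigma_j\) with \(j\ge a\), and their eigenvectors are \((u_j,v_j)/\sqrt2\). Each is at distance at least \(\gamma\) from zero and from every different eigenvalue. The largest, \(\mu_1=\sigma_a\), is simple.

By (2) for the earlier columns, there is \(t_*=T_{a-1}+\Pi^c\) such that

\[
\|H(t)\|(1+|Z|)\le e(t):=\delta\exp\!\big(-\gamma(t-t_*)/4\big),\qquad t\ge t_*.
\]

From now on \(t\ge t_*\). Introduce the corrected cost

\[
E(t)=f(Z(t))-\kappa\int_t^\infty e(s)^2\,ds .
\]

It satisfies \(|E|\lesssim1\) and \(E\le1/2\). By (3) and Cauchy–Schwarz, \(E'\ge\frac12(|\nabla f|^2+e^2)\). With \(g=\sqrt{E'}\), it follows that

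\[
|\nabla f|+e+|Z'|\lesssim g,\qquad |f-E|=2\kappa e^2/\gamma\lesssim\sqrt\delta\,g. \tag{4}
\]

When \(E>0\), define the *level* \(\lambda=\sqrt{2E}\) and put \(\nu=\sqrt{\lambda'}=g/\sqrt\lambda\).

### 3.3 Analysis Near Stationary Points

The multipliers \(\rho_1,\rho_2\) need not be monotone. However, they follow the increasing level \(\lambda\) with a square integrable error.

**Lemma 2.** *For \(i=1,2\), the following hold.*

*(a) \(|\rho_i^2-2E|\lesssim(|Z|+\sqrt\delta)\,g\).*

*(b) If \(\lambda\ge\delta\), then \(|\rho_i-\lambda|\lesssim\nu\).*

*(c) There is a small constant \(\theta\) such that, if \(\lambda\ge\delta\) and \(\nu\le\theta\lambda\), then \(\lambda/2\le\rho_i\le2\lambda\) and*

\[
|\hat KY-\lambda X|+|\hat K^TX-\lambda Y|+|(M-\lambda)Z|\lesssim\nu\sqrt\lambda. \tag{5}
\]

*In that case \(M\) has an eigenvalue within \(O(\nu)\) of \(\lambda\).*

**Proof:** For \(j<a\), let \(\xi=u_j\cdot X\) and \(\chi=v_j\cdot Y\). The corresponding components of \(\nabla f\) are

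\[
G_1=-\sigma_j(\xi-\chi)-\rho_1\xi,\qquad G_2=\sigma_j(\xi-\chi)-\rho_2\chi .
\]

They satisfy

\[
\rho_1G_2-\rho_2G_1=\big(\sigma_j(\rho_1+\rho_2)+\rho_1\rho_2\big)(\xi-\chi).
\]

Hence \(\sigma_j|\xi-\chi|\le\max(|G_1|,|G_2|)\). Summing squares over \(j\) gives \(|(M-\hat M)Z|\le\sqrt2\,|\nabla f|\). Consequently,

\[
\hat KY=\rho_1X+O(g),\qquad \hat K^TX=\rho_2Y+O(g). \tag{6}
\]

Taking inner products with \(X\) and \(Y\) shows that \(\rho_1^2\), \(\rho_2^2\) and \(2f\) all equal \(X\cdot\hat KY+O(|Z|g)\). Together with (4), this proves (a).

Let \(\rho=\max(\rho_1,\rho_2)\). For \(\lambda\ge\delta\), part (a) reads

\[
|\rho_i-\lambda|(\rho_i+\lambda)\lesssim(\sqrt\rho+\sqrt\lambda)\sqrt\lambda\,\nu .
\]

If \(\rho\le2\lambda\), this gives (b). If \(\rho>2\lambda\), apply it to the larger multiplier to get \(\rho\lesssim\nu\), and use \(|\rho_i-\lambda|\le\rho\). Part (c) follows from (b), (6) and the bound on \((M-\hat M)Z\). ∎

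Call \(t_0\) a *slow time* if \(\lambda(t_0)\ge\gamma/2\) and \(\nu(t_0)\le\delta\). Since \(\int\nu^2\,dt\le1\), every interval of length \(2\delta^{-2}\) on which \(\lambda\ge\gamma/2\) contains a slow time.

At a slow time, Lemma 2 and the eigenvalue separation give an eigenvalue \(\mu>0\) and a unit eigenvector \(p\) for it such that

\[
|\lambda-\mu|\lesssim\delta,\qquad |Z-\sqrt{2\mu}\,p|\lesssim\delta/\gamma. \tag{7}
\]

The number \(k\) of eigenvalues larger than \(\mu\), counted with multiplicity, is the *index* of the slow time.

If \(k=0\), we say that the solution is *captured*. It is then within \(O(\delta/\gamma)\) of \(\bar Z=W^{1/2}\bar z_a\). The Hessian is

\[
S=\nabla^2f=M-\operatorname{diag}(\rho_1I,\rho_2I)-2\operatorname{diag}(XX^T,YY^T).
\]

At \(\bar Z\) we have \(S\preceq M-\sigma_aI-2\sigma_ap_1p_1^T\preceq-\gamma I\). Thus \(S\preceq-\gamma I/2\) on a ball about \(\bar Z\) of radius \(\kappa^{-c}\gamma\). In this ball, \(\Delta=|z_a-\bar z_a|\) satisfies

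\[
\Delta\Delta'=(Z-\bar Z)\cdot(\nabla f+HZ)\le-\tfrac\gamma2\Delta^2+\sqrt\kappa\,e\,\Delta .
\]

Hence \(\Delta(t)\lesssim(\delta/\gamma)\exp(-\gamma(t-t_0)/4)\). By the choice of \(\delta\), the solution stays in the ball and satisfies (2) with \(t_0\) in place of \(T\). It remains to bound the time of capture.

### 3.4 The Linearized System

Along a fixed solution \(Z(t)\), consider \(C^1\) curves \(w=(w_x,w_y)\) satisfying

\[
|w'-(WS(t)-\zeta)w|\le\varepsilon|w|. \tag{8}
\]

Differences of nearby solutions, multiplied by \(\exp(-\zeta t)\), will be such curves. Put

\[
Q=M-\lambda I-2\operatorname{diag}(XX^T,YY^T)-\zeta W^{-1}.
\]

**Lemma 3.** *There is a small constant \(b\) such that, whenever \(\lambda\ge\gamma/2\), every curve satisfying (8) obeys*

\[
(w\cdot Qw)'\ge b\Big(|w'|^2+|(M-\lambda)w|^2+\gamma^2|w|^2\Big)-b^{-1}\lambda'|w|^2. \tag{9}
\]

**Proof:** Put \(N=|Qw|+\nu|w|\), \(\alpha_1=X\cdot w_x\) and \(\alpha_2=Y\cdot w_y\). We first show that, for every vector \(w\),

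\[
(\sqrt\lambda+|Z|)(|\alpha_1|+|\alpha_2|)+|(M-\lambda)w|\lesssim N+\zeta|w|. \tag{10}
\]

By the definition of \(Q\), it suffices to bound the first term. If \(\nu>\theta\lambda\), then \(\lambda+|Z|^2\lesssim\nu\) by Lemma 2(b), and the bound is immediate.

Otherwise, let \(\hat X\) and \(\hat Y\) be the orthogonal projections of \(X\) and \(Y\) onto the ranges of \(\hat K\) and \(\hat K^T\). By (5), \(\lambda|X-\hat X|\lesssim\nu\sqrt\lambda\). Also \(\hat K^T\hat X=\hat K^TX\), and the analogous facts hold for \(\hat Y\). Therefore

\[
(Q+\zeta W^{-1})(\hat X,0)=\lambda(-3X,Y)+O(\nu\sqrt\lambda),
\]
\[
(Q+\zeta W^{-1})(0,\hat Y)=\lambda(X,-3Y)+O(\nu\sqrt\lambda).
\]

Pairing with \(w\) bounds both \(\lambda|3\alpha_1-\alpha_2|\) and \(\lambda|\alpha_1-3\alpha_2|\) by \(O(\sqrt\lambda\,(N+\zeta|w|))\). Since \(|Z|\lesssim\sqrt\lambda\), this proves (10).

Next we show that

\[
\gamma|w|\lesssim N. \tag{11}
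\]

Suppose that \(|w|=1\) and \(N\le\theta_1\zeta\), for a small constant \(\theta_1\). Then \(\nu\le\theta_1\zeta\), so Lemma 2(c) applies. Each \(|\mu_i-\lambda|\) is therefore either \(O(\nu)\) or at least \(\gamma/2\). In both cases,

\[
\mu_i-\lambda\le O(\nu)+2(\mu_i-\lambda)^2/\gamma .
\]

By (10), \(w\cdot(M-\lambda)w\le O(\theta_1\zeta+\zeta^2/\gamma)\). On the other hand, \(M-\lambda I\succeq Q+(\zeta/\kappa)I\), so this quantity is at least \(\zeta/\kappa-\theta_1\zeta\). The two bounds are incompatible when \(\theta_1\) and \(\zeta/\gamma\) are small constants. Thus \(N\ge\theta_1\zeta|w|\) for all \(w\), which is (11).

Finally, Lemma 2(b) and (8) give \(w'=WQw+O((\nu+\varepsilon)|w|)\). Differentiation gives

\[
(w\cdot Qw)'=2Qw\cdot w'-\nu^2|w|^2-4\alpha_1X'\cdot w_x-4\alpha_2Y'\cdot w_y .
\]

Using \(|Z'|\lesssim\nu\sqrt\lambda\), (10) and (11), we obtain

\[
(w\cdot Qw)'\ge2|Qw|^2-O\big((\nu+\varepsilon)|w|N\big)\ge\tfrac12N^2-O(\nu^2)|w|^2 .
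\]

The last step uses (11) and the choice of \(\varepsilon\). Each of \(|w'|\), \(|(M-\lambda)w|\) and \(\gamma|w|\) is \(O(N)\), and \(\nu^2=\lambda'\). This proves (9). ∎

We now define the windows. Set

\[
h_i(\lambda)=|\mu_i-\lambda|+\gamma,\qquad
\omega(\lambda)=\sum_{i=1}^d\frac1{i\,h_i(\lambda)},\qquad b_1=b^2/4 .
\]

Then

\[
\int_0^1\omega\,d\lambda\le2(1+\log d)\log(1+1/\gamma).
\]

Divide \([\gamma/2,1]\) into as few closed intervals as possible with \(\int\omega\,d\lambda\le b_1/8\) on each. The corresponding intervals of values of \(E=\lambda^2/2\) are called *windows*. We add one more window, \(I_0=[-\delta^2/2,\delta^2/2]\). The total number of windows is

\[
J\lesssim\log d\,\log(1/\gamma). \tag{12}
\]

**Proposition 4.** *Suppose that \(E\) lies in one window \(I\) during \([t_0,t_1]\). Assume either that \(I=I_0\) and \(t_1-t_0\ge1\), or that \(I\ne I_0\) and \(t_0\) is a slow time of positive index.*

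*Then there are a subspace \(\mathcal U\) of dimension \(k\ge1\), an integer \(R<k\), times \(s_1,\dots,s_R\in[t_0,t_1]\) and indices \(i_1,\dots,i_R\) such that every curve satisfying (8) with \(w(t_0)\in\mathcal U\) obeys*

\[
\gamma|w(t_0)|^2\lesssim|w(t_1)|^2+\sum_{l=1}^R\big(p_{i_l}\cdot w(s_l)\big)^2. \tag{13}
\]

**Proof:** Suppose first that \(I\ne I_0\). Let \(k\) be the index of \(t_0\), and let \(\mathcal U=\operatorname{span}(p_1,\dots,p_k)\). Each of the two blocks of a vector in \(\mathcal U\) is orthogonal to the corresponding block of \(p\) in (7). So, at time \(t_0\) and for \(w\in\mathcal U\),

\[
w\cdot Qw\ge\big(\gamma-\zeta-O(\delta)-O(\delta^2/\gamma^2)\big)|w|^2\ge\tfrac\gamma2|w|^2 .
\]

Apply Lemma 6 (see Appendix) to each coordinate \(p_i\cdot w\), with \(h=h_i\), and sum over \(i\). This gives samples, independent of \(w\), for which

\[
\int\lambda'|w|^2\le|w(t_1)|^2+\sum_{l=1}^R\big(p_{i_l}\cdot w(s_l)\big)^2
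+b^2\int\Big(|w'|^2+|(M-\lambda)w|^2+\gamma^2|w|^2\Big).
\]

Insert this into the integral of (9). The integral terms cancel, and \(\|Q\|\lesssim1\) gives (13).

It remains to count the samples. Coordinate \(i\) uses at most \(b_1^{-1}\int d\lambda/h_i\) of them, the integral being over the levels traversed. The coordinates \(i\le2k\) together use at most

\[
b_1^{-1}\cdot2k\int\omega\,d\lambda\le k/4 .
\]

Now let \(i>2k\). For \(k<j\le2k\), we have \(\mu_i\le\mu_j\le\mu\le\lambda+\gamma\) at every level traversed. Hence \(h_j\le2h_i\), and

\[
\omega\ge\sum_{j=k+1}^{2k}\frac1{j\,h_j}\ge\frac1{4h_i}.
\]

Thus \(b_1^{-1}\int d\lambda/h_i\le1/2\), and coordinate \(i\) uses no sample. We conclude that \(R\le k/4<k\).

Suppose next that \(I=I_0\). Then \(\int g^2\le\delta^2\), so every unit subinterval contains a time with \(g\le\delta\). At that time Lemma 2(a) gives \(|Z|\lesssim\delta^{1/4}\). By (4), \(Z\) moves by \(O(\delta)\) within the subinterval. Hence \(S=M+O(\sqrt\delta)\) throughout.

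Put \(Q_0=M-\zeta W^{-1}\). Since \(\mu_i\le\mu_i^2/\gamma\) for every \(i\), the argument for (11) gives \(\gamma|w|\lesssim|Q_0w|\). Also \(w'=WQ_0w+O((\varepsilon+\sqrt\delta)|w|)\). The choices of \(\varepsilon\) and \(\delta\) therefore give \((w\cdot Q_0w)'\ge0\). This proves (13) with \(\mathcal U=\operatorname{span}(p_1)\) and \(R=0\). ∎

### 3.5 The Time Spent in a Window

The strict inequality \(R<k\) yields a volume estimate.

**Proposition 5.** *Let \(I\) be a window, let \(t\ge\max(t_*,1)\), and let \(\tau\ge2\delta^{-2}\). The probability that \(E\) stays in \(I\) during \([t,t+2\tau]\), with no capture in that interval, is at most*

\[
\exp\!\big(\Pi^c(t+\tau^{2/3})-\zeta\tau\big).
\]

**Proof:** These solutions have speed \(O(1)\), and \(\int|Z'|^2\lesssim1\) by (4). By Lemma 7 (see Appendix), they fall into at most \(\exp(\Pi^c\tau^{2/3})\) classes, such that members of one class stay within \(\kappa^{-c}\varepsilon\) of each other during \([t,t+2\tau]\).

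Fix a class and a reference solution in it. If \(I=I_0\), take \(t_0=t\). Otherwise take a slow time \(t_0\in[t,t+2\delta^{-2}]\) of the reference solution; its index is positive. Put \(t_1=t+2\tau\), and apply Proposition 4 to the reference solution.

For any two members \(Z,\tilde Z\) of the class, the curve

\[
w(s)=\exp(-\zeta(s-t_0))\,\big(Z(s)-\tilde Z(s)\big)
\]

satisfies (8) along the reference solution. Indeed, the Hessian is \(O(1)\)-Lipschitz and \(\|H\|\le\delta\). Moreover, \(|w(t_1)|\le q:=\exp(-\zeta\tau)\).

Sort the members of the class by the \(R\) numbers \(p_{i_l}\cdot Z(s_l)\), recorded to precision \(q\). There are at most \((\Pi^c/q)^R\) cells. By (13), if two members of a cell differ at time \(t_0\) by a vector of \(\mathcal U\), that vector has length at most \(\Pi^cq\).

Thus the positions of the class at time \(t_0\) meet each translate of \(\mathcal U\) in a set of \(k\)-dimensional volume at most

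\[
(\Pi^c/q)^R(\Pi^cq)^k\le\Pi^{cd}q .
\]

By Fubini's theorem, their \(d\)-dimensional volume is at most \(\Pi^{cd}q\) as well.

By Liouville's formula, returning to time zero multiplies this volume by at most \(\exp(\Pi^ct_0)\), where \(t_0\le t+\Pi^c\). The initial ellipsoid has volume at least \(\Pi^{-cd}\). Summing over the classes proves the bound. ∎

**Proof of Theorem 1:** Put \(\ell=\log(1/\eta)\) and \(\tau(t)=\Pi^c(t+\ell)\). For \(c\) large enough, the bound in Proposition 5 is at most \(\eta\exp(-t)/(rJ)\). Sum over the \(J\) windows and all integers \(t\ge\max(t_*,1)\). Outside an event of probability \(\eta/r\), a solution that is in a window at time \(s\) is captured or leaves that window by time \(\lceil s\rceil+2\tau(\lceil s\rceil)\). It cannot return, since \(E\) increases.

Two ranges of \(E\) are not covered by windows.

- If \(E\le-\delta^2/2\), Lemma 2(a) gives \(g\ge\kappa^{-c}\delta^2\).
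- If \(\delta\le\lambda\le\gamma/2\), every eigenvalue of \(M\) is at distance at least \(\lambda\) from \(\lambda\). Lemma 2(c) then forces \(\nu\ge\kappa^{-c}\delta\).

Each range is therefore crossed in time \(\Pi^c\).

Each window or remaining range multiplies \(s+\ell\) by at most \(\Pi^c\). Since \(E\le1/2\), the solution cannot leave the last window. Capture therefore occurs by a deterministic time \(T_a\ge T_{a-1}\) with

\[
T_a+\ell\le\Pi^{cJ}(T_{a-1}+\ell).
\]

By Section 3.3, column \(a\) satisfies (2) with \(T_a\) in place of \(T\). Induct on \(a\), add the \(r\) failure probabilities, and use (12). This gives \(T_r\le T\). ∎

## 4 Conclusion

Under (A1) and (A2), the triangular system converges to the ordered principal canonical variates from almost every initial value. Existence of the limit, full rank and diagonal dominance need not be assumed. For fixed \(r\) and \(\kappa\), the time from a random start is quasi-polynomial in \(d/\gamma\) and has an exponential tail.

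The bound is exponential in \(r\) and in a power of \(\kappa\), and \(\gamma\) refers to the whole spectrum. We have not proved a polynomial bound, nor a bound for the gradient and weighted systems of [1] when \(r>1\).

## 5 Appendix

Two elementary lemmas were used above.

**Lemma 6.** *Let \(\lambda:[t_0,t_1]\to[0,1]\) be \(C^1\) and increasing. Let \(h\) be a positive \(1\)-Lipschitz function, and let \(0<b_1\le1/2\). There are at most \(b_1^{-1}\int_{\lambda(t_0)}^{\lambda(t_1)}d\lambda/h\) times \(s_l\) such that every real \(C^1\) function \(\varphi\) satisfies*

\[
\int_{t_0}^{t_1}\lambda'\varphi^2\le\varphi(t_1)^2+\sum_l\varphi(s_l)^2+2b_1\int_{t_0}^{t_1}\big(\varphi'^2+h(\lambda)^2\varphi^2\big).
\]

**Proof:** Cut the interval each time \(\int d\lambda/h\) has increased by \(b_1\), and let the \(s_l\) be the cuts. On one piece, \(\log h\) varies by at most \(b_1\). If \(h_0\) is the minimum of \(h\) there, the increment of \(\lambda\) is thus at most \(\min(1,2b_1h_0)\).

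Let \(s\) be the right endpoint of the piece. Then, on the piece,

\[
\sup\varphi^2\le\varphi(s)^2+2\int|\varphi\varphi'|\le\varphi(s)^2+h_0^{-1}\int\big(\varphi'^2+h^2\varphi^2\big).
\]

Multiply by the increment of \(\lambda\) and sum over the pieces. ∎

**Lemma 7.** *Let \(P\ge d\ge2\) and \(\tau\ge1\). Consider \(C^1\) curves in \(\mathbb R^d\) on an interval of length \(2\tau\), with \(|Z|\), \(|Z'|\) and \(\int|Z'|^2\) at most \(P\). They can be divided into at most \(\exp(P^c\tau^{2/3})\) Borel classes of uniform diameter at most \(1/P\).*

**Proof:** Take a time grid of mesh at most \(1/(8P^2)\), with at most \(P^c\tau\) points. Take a \(1/(8P)\)-net of the ball of radius \(P\), with at most \(P^{cd}\) points.

Start with the net point nearest to the curve, breaking ties by a fixed order. At each grid time, keep the current point unless its distance from the curve exceeds \(1/(4P)\). In that case switch to the nearest net point.

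The curve travels at least \(1/(8P)\) between switches, and its length is at most \(\sqrt{2\tau P}\). There are thus at most \(P^c\sqrt\tau\) switches. The number of possible records of switching times and net points is at most

\[
(P^{cd}\tau)^{P^c\sqrt\tau}\le\exp(P^c\tau^{2/3}).
\]

A curve always stays within \(3/(8P)\) of its current net point. Curves with the same record are therefore within \(1/P\) of each other. ∎
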